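# Space Bounds for Streaming (1+ε)-Approximate 2-Center With Outliers in Fixed Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much space is needed to bring the approximation factor for streaming 2-center with $z$ outliers from $1.8+\varepsilon$ down to $1+\varepsilon$, in a fixed dimension $d\ge2$. For fixed $z$, the answer is $\varepsilon^{-3/2\pm o(1)}$ in the plane and $\varepsilon^{-2\pm o(1)}$ in three dimensions. The best previous upper bound was $O(\varepsilon^{-d})$. If the optimal balls are promised to be at least $\alpha$ radii apart, where $\varepsilon\le\alpha\le1$, the answer is $\alpha^{-1}\varepsilon^{-(d-1)/2\pm o(1)}$ in every fixed dimension. Without this promise we prove a lower bound of $\varepsilon^{-(3d-2)/4+o(1)}$, so overlapping balls are strictly harder than disjoint ones for $d\ge5$. The lower bounds hold for arbitrary randomized algorithms. They gain a factor of $z+1$, as our upper bounds do, when the outliers must be listed.

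## 1 Introduction

In the 2-center problem with outliers, we are given a set $P$ of points in $\mathbb R^d$ and an integer $z\ge0$. We look for the smallest $r$ such that two balls of radius $r$ leave at most $z$ points of $P$ uncovered. In the *data stream* model the points are read once, and the algorithm must answer from a small summary. This paper is about the size of that summary.

In high dimensions, Kim and Ahn [13] obtained a $(1.8+\varepsilon)$-approximation for 2-center without outliers. Hatami and Zarrabi-Zadeh [11] reached the same factor with outliers in $\mathrm{poly}(d,z,1/\varepsilon)$ space, and asked for better factors and space bounds. Their algorithm has two parts, according to whether the gap between the optimal balls exceeds $\alpha$ times their radius, for $\alpha=12$. Factors close to 1 are impossible in space polynomial in $d$, even for one ball. This was shown by Agarwal and Sharathkumar [3], and Giliberti *et al.* [10] recently found the exact threshold for one ball to be $2/\sqrt e$.

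In fixed dimensions the factor $1+\varepsilon$ is attainable, and the issue is the exponent of $1/\varepsilon$ in the space. For 1-center, robust kernels give the exponent $(d-1)/2$ [1, 18]. For $k$-center, the known summaries are essentially grids [2]. They take $O(k/\varepsilon^d)$ space without outliers [17]. With outliers, Ceccarello *et al.* [8] used $O((k+z)/\varepsilon^d)$ space, and de Berg *et al.* [7] reduced this to $O(k/\varepsilon^d+z)$. The latter paper also gives a matching lower bound, but it concerns deterministic algorithms that maintain a coreset, and its construction needs $k\ge2d$. To our knowledge, the exponent for two balls was only known to lie between $(d-1)/2$ and $d$.

**Our result.** We show that neither end of this range is correct, and we determine the exponent for $d=2$ and $d=3$. In every fixed dimension, we also determine how the space depends on the separation parameter $\alpha$ of [11]. For constant $\alpha$, two balls have the same exponent as one. As the gap closes, the space grows essentially as $1/\alpha$, until $\alpha$ reaches $\varepsilon$. For $d\ge5$ it grows again by a polynomial factor when the balls may overlap. Table 1 lists the bounds. We do not determine the exponent for unrestricted inputs when $d\ge4$.

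| Inputs | Lower bound (bits) | Upper bound (words) |
|---|---|---|
| $\alpha$-separated, $\varepsilon\le\alpha\le1$ | $\alpha^{-1+\eta}\varepsilon^{-(d-1)/2}$ | $\alpha^{-1}\varepsilon^{-(d-1)/2}$ |
| disjoint optimal balls | $\varepsilon^{-(d+1)/2+\eta}$ | $\varepsilon^{-(d+1)/2}$ |
| all, $d=2$ | $\varepsilon^{-3/2+\eta}$ | $\varepsilon^{-3/2}$ |
| all, $d=3$ | $\varepsilon^{-2+\eta}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| all, $d\ge4$ | $\varepsilon^{-(3d-2)/4+\eta}$ | $\varepsilon^{-(d-1)}$ |

Table 1: Our space bounds for a $(1+\varepsilon)$-approximation, for fixed $d$, $z$ and $\eta>0$. For general $z$, the upper bounds are multiplied by $z+1$. So are the lower bounds, if the outliers must be listed.

Outliers have a multiplicative cost even when only the radius is estimated. For any constant $\alpha$ and $1\le z\le\varepsilon^{-(d+1)/2}$, we show that $\Omega(z^{2/(d+1)-\eta}\varepsilon^{-(d-1)/2})$ bits are needed.

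The main difficulty is to construct many points, each of which can be left out by two nearly tangent balls that cover all the others. If the balls were halfplanes, this would be the *minimal distance problem*: place points in a unit square, with a line through each, so that every line is $\delta$-far from all the other points. Cohen *et al.* [9] showed that at most $\delta^{-3/2-o(1)}$ points are possible. After constructions in [15, 12], Pohoata [16] attained this exponent using number fields. Two balls, however, curve away from their common tangent. We therefore need the clearance to grow *quadratically* with the distance between the points, which these results do not provide. Lemma 7 obtains this stronger property with no loss in the exponent.

## 2 Preliminaries

Throughout, $d\ge2$ and $\eta\in(0,1)$ are fixed, constants may depend on them, and $\varepsilon>0$ is below a sufficiently small constant. Let $B(c,r)$ be the closed ball with center $c$ and radius $r$. A *pair* is the union of two balls of the same radius, and its *expansion* is obtained by multiplying that radius by $1+\varepsilon$. The optimal radius with $z$ outliers is denoted by $r^*$.

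For $\alpha\ge0$, a pair of radius $r$ is *$\alpha$-separated* if its centers are at least $(2+\alpha)r$ apart. An input is $\alpha$-separated if one of its optimal pairs is. Nothing is assumed about the prefixes of the stream. We write
$$\bar\alpha=\min\{1,\max\{\alpha,\varepsilon\}\}.$$

An algorithm *estimates the radius* if it returns a number in $[r^*,(1+\varepsilon)r^*]$. It *lists the outliers* if it returns a pair of radius at most $(1+\varepsilon)r^*$ that misses at most $z$ points, together with the missed points. Randomized algorithms must succeed with probability at least $2/3$.

Space means the memory kept between updates. In the upper bounds, a coordinate takes one word. As is usual for quadtrees, we assume that the smallest dyadic interval containing two numbers can be found in constant time.

The lower bounds use the INDEX problem. Alice has $N$ bits and sends one message to Bob, who has an index and must output the corresponding bit. Any randomized protocol with success probability $2/3$ sends $\Omega(N)$ bits [14].

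**Observation 1.** *Let $0<h\le1$ and $\|p-c\|>(1+h)r$. Let $a=(p-c)/\|p-c\|$, and suppose $\|a'-a\|^2\le h/4$. Then every $q$ with $a'\cdot(q-p)\ge-hr/4$ lies outside $B(c,r)$.*

*Proof.* The angle between $a$ and $a'$ is acute and has sine at most $\|a'-a\|$, so its cosine is at least $1-h/4$. Since $\|a'\|\ge1/2$,
$$a'\cdot(p-c)>\|a'\|(1+h)(1-h/4)r\ge\|a'\|r+hr/4.$$
Hence $a'\cdot(q-c)>\|a'\|r$. □

## 3 A Simple Algorithm Based on Slabs

We begin with the upper bounds. The building block keeps extreme points in parallel slabs, as in [6], with $z+1$ points in place of one, as in [1].

A *sketch* has parameters $(v,u,L)$, where $v,u\in\mathbb R^d$, $0<\|v\|=O(1)$, and $L\ge1$. For $w\in2^{\mathbb Z}$, the *$w$-slabs* are the sets $\{q: jw\le v\cdot q<(j+1)w\}$ with $j\in\mathbb Z$. The $0$-slabs are the hyperplanes normal to $v$. Let $S_w$ contain, from each $w$-slab, the $z+1$ points of $P$ with largest $u\cdot q$, or all of them if there are fewer. Ties are broken by arrival time. The sketch stores $S_w$ for the least $w\in\{0\}\cup2^{\mathbb Z}$ with
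$$|S_w|\le M:=(z+1)(4\|v\|L+5).$$

**Algorithm 1** INSERT$(p)$

1. add $p$ to the stored points
2. $w\leftarrow$ the least width $w'\ge w$ with $|S_{w'}|\le M$
3. keep only the points of $S_w$

**Lemma 1.** *Algorithm 1, started with $w=0$, maintains the sketch in $O((z+1)L)$ space. At all times, $w\le2r^*/L$.*

*Proof.* The slab partitions are nested. So for $w'\ge w$, the set $S_{w'}$ is a subset of $S_w$ and can be computed from it. Insertions never decrease $|S_w|$, so the least admissible width never decreases. It exists, because $S_w=S_0$ for tiny $w$, and at most two slabs are occupied for huge $w$. It can be found by examining the widths at which two stored points first share a slab.

If $r^*=0$, then $|S_0|\le2(z+1)+z\le M$. Otherwise, take $w\in2^{\mathbb Z}\cap[r^*/L,2r^*/L)$. Each optimal ball meets at most $2\|v\|L+2$ slabs, and there are at most $z$ other points. Thus $|S_w|\le M$. □

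**Answering Queries.** We run a family of sketches in parallel. The *shadow* of a sketch is the set of all $p\in\mathbb R^d$ whose slab contains $z+1$ stored points $q$ with $u\cdot q\ge u\cdot p$. Let $S$ be the set of points stored by at least one sketch, and let $Y$ be the intersection of the shadows. Then $P\setminus S\subseteq Y$. A query returns a smallest pair that covers $Y$ and all but at most $z$ points of $S$.

We say that $(v,u,L)$ *guards* a point $p$ against a pair of radius $r$ if the pair contains no point $q$ with
$$|v\cdot(q-p)|\le2r/L\quad\text{and}\quad u\cdot(q-p)\ge0.\tag{1}$$

**Lemma 2.** *Suppose that, for some optimal pair, every point of $\mathbb R^d$ outside its expansion is guarded against it by some sketch. Then the query gives a $(1+\varepsilon)$-approximation and lists the outliers.*

*Proof.* If a guarded point were in $Y$, Lemma 1 would give $z+1$ input points satisfying (1), all outside the optimal pair. So the expansion covers $Y$, and it is a candidate for the query. Conversely, every candidate misses at most $z$ points of $P$, and these are all in $S$. □

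The set $Y$ is a Boolean combination of halfspaces, and a pair has $2d+1=O(1)$ parameters. By standard algorithms for semialgebraic sets [5], a query takes time and temporary workspace polynomial in the size of the summary. It remains to choose the family.

**Theorem 3.** *For $\alpha$-separated inputs in fixed dimension $d$, a deterministic streaming algorithm can maintain a $(1+\varepsilon)$-approximation and list the outliers in $O((z+1)\bar\alpha^{-1}\varepsilon^{-(d-1)/2})$ space and $\mathrm{poly}(z,1/\varepsilon)$ update/query time.*

*Proof.* Let $\Lambda(t)$ be a maximal set of unit vectors with mutual distances at least $t$. For each power of two $h\in[\bar\alpha/6,1]$, take all sketches $(v,u,8/h)$ with
$$u\in\Lambda(\sqrt\varepsilon/2),\qquad v\in\Lambda(\sqrt h/2),\qquad\|u+v\|\le7\sqrt h.$$
Given $h$ and $u$, there are $O(1)$ choices of $v$. Summing over $h$ gives the space bound.

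Consider an $\alpha$-separated pair with centers $c_1,c_2$ and radius $r$, and a point $p$ outside its expansion. Write $p-c_1=\ell_1a$ and $p-c_2=\ell_2b$, where $a,b$ are unit vectors and, by symmetry, $\ell_1\le\ell_2$. Let $h\le1$ be the largest power of two with $\ell_2>(1+h)r$. Since $\ell_2\ge(1+\alpha/2)r$ and $\ell_2>(1+\varepsilon)r$, we have $h\ge\bar\alpha/6$. If $h<1$, then $\ell_2\le(1+2h)r$, and
$$\|a+b\|^2=\frac{(\ell_1+\ell_2)^2-\|c_1-c_2\|^2}{\ell_1\ell_2}\le4(1+2h)^2-4\le24h.$$
The bound $\|a+b\|^2\le24h$ is trivial if $h=1$.

Let $u$ and $v$ be the nearest vectors to $a$ and $b$ in the respective nets. As $\varepsilon\le6h$, we get $\|u+v\|\le7\sqrt h$, so $(v,u,8/h)$ is in the family. By Observation 1, a point satisfying (1) lies outside both balls. Now apply Lemma 2. □

**Theorem 4.** *For arbitrary inputs, the same guarantees can be obtained in space $O((z+1)\varepsilon^{-3/2})$ for $d=2$, $O((z+1)\varepsilon^{-2}\log(1/\varepsilon))$ for $d=3$, and $O((z+1)\varepsilon^{-(d-1)})$ for fixed $d\ge4$.*

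*Proof.* Let $\gamma=\sqrt\varepsilon/(10\sqrt d)$. For each $\varphi\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $\varphi\le2$, and all indices $i\ne j$, take all sketches $(v,u,8/\varepsilon)$ with $\|v\|_\infty\le3$, $\|u\|_\infty\le1$, and
$$v_i=1,\quad v_j\in\varphi\mathbb Z,\quad v_l\in\gamma\mathbb Z;\qquad u_i=0,\quad u_j=\pm1,\quad u_l\in(\gamma/\varphi)\mathbb Z\qquad(l\ne i,j).$$
There are $O(\gamma^{-2(d-2)}\sum_\varphi\varphi^{d-3})$ sketches, which gives the space bounds.

Let $p$ lie outside the expansion of a pair of radius $r$, and let $a,b$ be the unit vectors from the centers towards $p$. Write $a-b$ as a multiple of a vector $f$ with $f_i=\|f\|_\infty=1$ for some $i$. Then
$$a-a_if=b-b_if=tg,$$
where $0\le t\le2$, $g_i=0$, and $|g_j|=\|g\|_\infty=1$ for some $j\ne i$. Put $t'=\max\{t,\gamma\}$, and choose $\varphi$ with $\varphi\le t'<2\varphi$. Choose $|\kappa|\le\varphi$ with $(f+\kappa g)_j\in\varphi\mathbb Z$. Rounding the other coordinates of $f+\kappa g$ and of $g$ towards zero gives the vectors $v$ and $u$ of a sketch in the family.

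Let $a'=a_iv+(t'-a_i\kappa)u$. The coefficient of $u$ lies in $[0,3\varphi]$, and
$$a'-a=a_i(v-f-\kappa g)+(t'-a_i\kappa)(u-g)+(t'-t)g.$$
Hence $\|a'-a\|_\infty\le5\gamma$, and so $\|a'-a\|^2\le\varepsilon/4$. Every $q$ satisfying (1) has $a'\cdot(q-p)\ge-\varepsilon r/4$, and by Observation 1 it is outside the first ball. The same argument with $b$ handles the second ball. Lemma 2 completes the proof. □

## 4 Lower Bounds for 2-Center With Outliers

We first reduce the lower bounds to a geometric construction, and then give our main tool for it. After that, we treat separated and overlapping balls in turn.

### 4.1 Test Families

The first lemma lets the end of the stream dictate where the two balls go.

**Lemma 5.** *Let $\|c_1-c_2\|\ge\rho>0$ and $0\le t\le1/20$. If two balls of radius at most $(1+t)\rho$ cover the boundaries of $B(c_1,\rho)$ and $B(c_2,\rho)$, then one of their centers is within $9t\rho$ of $c_1$, and the other is within $9t\rho$ of $c_2$.*

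*Proof.* Scale so that $\rho=1$, and write $c_2=c_1+se$ with $\|e\|=1$ and $s\ge1$. Let $C_2$ be a covering ball that contains $c_2+e$, and let $C_1$ be the other one. If $a$ is a unit vector with $a\cdot e\le1/8$, then
$$\|(c_1+a)-(c_2+e)\|^2\ge(s+1)^2+1-(s+1)/4\ge4.5>4(1+t)^2.$$
Therefore $c_1+a\in C_1$.

Let the center of $C_1$ be $c_1-\lambda f$, with $\|f\|=1$ and $\lambda\ge0$. Choose a unit vector $f'\perp f$ with $f'\cdot e\le0$, and let $a=(f+\sqrt{63}f')/8$. Then $a\cdot e\le1/8$, so $(1+t)^2\ge\|a+\lambda f\|^2\ge1+\lambda/4$. This gives $\lambda\le9t$. Since $C_1$ contains $c_1-e$, the symmetric argument applies to $C_2$. □

Put $\mu=100\varepsilon$. A *test family* of size $N$ consists of points $p_i^0,p_i^1$ and a pair $\Pi_i$ for each $1\le i\le N$. The pair $\Pi_i$ has radius $\rho_i\in[1/2,3]$, its centers are at least $\rho_i$ apart, and the following hold.

- **(T1)** The point $p_i^0$ lies in $\Pi_i$, and the distance from $p_i^1$ to $\Pi_i$ is between $\mu$ and $3\mu$.
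- **(T2)** For each $j\ne i$, the points $p_j^0,p_j^1$ are either both in the interior of $\Pi_i$, or both at distance at least $\mu$ from $\Pi_i$. The second case occurs for $z_i\le z$ indices $j$.

The family is *exposed* if $z_i=0$ for all $i$.

**Lemma 6.** *Given a test family of size $N$, estimating the radius requires $\Omega(N)$ bits. If the family is exposed, listing the outliers requires $\Omega((z+1)N)$ bits. For each input used, there is an $i$ such that every optimal pair has radius at most $\rho_i+O(\varepsilon)$ and centers within $O(\varepsilon)$ of those of $\Pi_i$.*

*Proof.* Alice, holding bits $b_1,\dots,b_N$, inserts the points $p_j^{b_j}$ and sends the memory state. Bob, holding $i$, inserts $z+1$ disjoint finite $\varepsilon\rho_i$-nets of the two spheres of $\Pi_i$. He also inserts $z-z_i$ points at distance 1 from $\Pi_i$.

A solution of radius at most $(1+t)\rho_i$ covers one of the nets entirely. By Lemma 5, its centers are within $9(t+\varepsilon)\rho_i$ of those of $\Pi_i$, provided $t+\varepsilon\le1/20$. For $t=2\varepsilon$, the whole solution therefore lies within $29\varepsilon\rho_i\le87\varepsilon$ of $\Pi_i$.

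If $b_i=1$, then $z+1$ points are at distance at least $100\varepsilon$ from $\Pi_i$, so $r^*>(1+2\varepsilon)\rho_i$. If $b_i=0$, then $r^*\le\rho_i$. An estimate of the radius thus reveals $b_i$, and the first bound follows from INDEX.

For the second bound we may assume $z\ge1$. For each $j$, fix $2z$ distinct points within $\varepsilon$ of $p_j^1$, close enough to lie in every $\Pi_i$ with $i\ne j$. Group them into $z$ couples. Alice encodes $zN$ bits by inserting one point of each couple. To read a bit stored near $p_i^1$, Bob inserts only the nets for $\Pi_i$. Then $r^*\le\rho_i$, so the returned pair lies within $87\varepsilon$ of $\Pi_i$. It misses all of Alice's points near $p_i^1$, and these must be listed.

In all of these inputs $r^*\le\rho_i+3\mu$. The last claim follows by taking $t=O(\varepsilon)$. □

### 4.2 Hyperplanes With Quadratic Clearance

A *triple* $T=(x,y,\theta)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ represents the point $(x,y)$ together with the hyperplane of slope $\theta$ through it. The height of the point of $T'$ above the hyperplane of $T$ is
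$$R(T,T')=y'-y-\theta\cdot(x'-x).$$

**Lemma 7.** *For every $m\ge1$ and $\eta\in(0,1)$ there is a $c\in(0,1]$ with the following property. For every $\delta\in(0,1]$, there are at least $c\,\delta^{-(m+2)/2+\eta}$ triples with $\|x\|,|y|,\|\theta\|\le1$ such that any two distinct ones satisfy*
$$|R(T,T')|\ge c\left(\delta+\|x'-x\|^2+\|\theta'-\theta\|^2\right).\tag{2}$$

As in [12, 16], we use the fact that a parabola leaves its tangent by a square, and as in [16], we exclude incidences by means of a sum of squares. Self-similar point–line configurations appear in [15]. In the language of the Heisenberg group, (2) is a vertical cone condition of the kind studied in [4].

Our construction builds $x$ and $\theta$ from the same digits, taken in two different orders. The orders are chosen so that, at every scale, a sum of squares appears in a short window of the expansion of $R$. Only the digits of $y$ inside these windows have to be prescribed.

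*Proof.* For integers $K\ge2$ and $Q\ge10Km$, put
$$A=Q^{K+1},\qquad D=Q^{K+2},\qquad U=\Big\lfloor\frac Q{10Km}\Big\rfloor,\qquad W=\Big\lfloor\frac{D^2}{20Q^3}\Big\rfloor.$$
As $Q\to\infty$, the ratio $\log(U^{Km}W)/\log D^2$ tends to $(Km+2K+1)/(2K+4)$. We fix $K$, and then $Q$, so that this ratio is at least $(m+2)/2-\eta$. Let $\ell\ge0$ be the largest integer with $D^{-2\ell}\ge\delta$.

*The triples.* There is one triple for each choice of digits
$$u_{s,a}\in\{0,\dots,U-1\}^m,\qquad w_s\in\{0,\dots,W-1\}\qquad(0\le s<\ell,\ 0\le a<K).$$
This gives $(U^{Km}W)^\ell=\Omega(\delta^{-(m+2)/2+\eta})$ choices. We call $s$ the *level* of a digit. Digits with an index out of range are zero. Set
$$x=\sum_{s,a}D^{-s}A^{-a}u_{s,a},\qquad\theta=\sum_{s,a}D^{-s}A^{a}u_{s,a}.$$
Write $\theta=\theta_{<s}+\theta_{\ge s}$, splitting the sum by level, and define
$$G_s(u)=\sum_a\Big(\tfrac12\|u_{s,a}\|^2+Q^{-1}u_{s,a}\cdot u_{s+1,a-1}\Big),\qquad F_s(u)=D^{2s}\,\theta_{<s}\cdot x+G_s(u).$$
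All congruences below are between real numbers, modulo $Q^3$. For $s=0,\dots,\ell-1$ in turn, choose $\phi_s(u)\in[0,Q^3)$ so that $\sum_{t\le s}D^{2(s-t)}\phi_t(u)\equiv F_s(u)$. Finally, set
$$y=\sum_sD^{-2s}\big(Q^3w_s+\phi_s(u)\big).$$
Each bracket lies in $[0,D^2/20]$. Hence, for every level $s$,
$$D^{2s}y\equiv F_s(u)+e\quad\text{for some }e\in[0,0.1].\tag{3}$$

Consider two different choices $(u,w)$ and $(u',w')$, and let $R=R(T,T')$. If $u=u'$, then $x=x'$ and $\theta=\theta'$. In this case $R=Q^3\sum_sD^{-2s}(w'_s-w_s)$ is a nonzero integer multiple of $D^{-2\ell}$, so (2) holds.

Otherwise, let $s$ be the first level at which $u$ and $u'$ differ, and put $v=u'-u$. Since $\theta_{<s}=\theta'_{<s}$, equation (3) gives
$$D^{2s}R\equiv G_s(u')-G_s(u)-D^{2s}\theta_{\ge s}\cdot(x'-x)+e_1,\qquad|e_1|\le0.1.\tag{4}$$

*The product term.* We have
$$D^{2s}\theta_{\ge s}\cdot(x'-x)=\sum_{i,j\ge0}\ \sum_{0\le a,b<K}Q^{-E}\,u_{s+i,a}\cdot v_{s+j,b},$$
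where $E=(K+1)k+\sigma$, with $\sigma=i+j$ and $k=\sigma+b-a$. The terms are of four kinds.

1. If $k\le-1$, then $\sigma\le k+K-1$, so $E\le(K+2)k+K-1\le-3$. These terms are integer multiples of $Q^3$.
2. The terms with $E=0$ are those with $i=j=0$ and $b=a$.
3. The terms with $E=1$ are those with $i+j=1$ and $b=a-1$.
4. All other terms have $E\ge\max\{2,\sigma\}$. Their absolute values sum to at most
$$K^2mU^2\sum_{\sigma\ge0}(\sigma+1)Q^{-\max\{2,\sigma\}}\le7K^2mU^2/Q^2\le0.07.$$

Up to an error of $0.07$, the product term is therefore congruent to
$$\sum_a\Big(u_{s,a}\cdot v_{s,a}+Q^{-1}u_{s,a}\cdot v_{s+1,a-1}+Q^{-1}u_{s+1,a+1}\cdot v_{s,a}\Big).$$

*The sum of squares.* Expanding the definition of $G_s$ gives
$$G_s(u')-G_s(u)=\sum_a\Big(u_{s,a}\cdot v_{s,a}+\tfrac12\|v_{s,a}\|^2+Q^{-1}u_{s,a}\cdot v_{s+1,a-1}+Q^{-1}u'_{s+1,a-1}\cdot v_{s,a}\Big).$$
Substituting both expressions into (4), we obtain
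$$D^{2s}R\equiv\sum_a\Big(\tfrac12\|v_{s,a}\|^2+Q^{-1}(u'_{s+1,a-1}-u_{s+1,a+1})\cdot v_{s,a}\Big)+e_2,\qquad|e_2|\le0.17.$$
Let $V=\sum_a\|v_{s,a}\|^2$, so that $1\le V\le Q^2$. Since $U\le Q/10$ and $v_{s,a}$ is an integer vector, the second term in each bracket has absolute value at most $\|v_{s,a}\|_1/10\le\|v_{s,a}\|^2/10$. The sum thus lies in $[0.4V,0.6V]$. It follows that $D^{2s}R$ is congruent to a number in $[0.2,Q^2]$, and so
$$|R|\ge0.2\,D^{-2s}.$$

We also have $\delta\le D^{-2s}$ and $\|x'-x\|,\|\theta'-\theta\|=O(D^{-s})$, with constants depending only on $m,K,Q$. This proves (2). In particular, the triples are distinct.

Finally, $x$, $y$ and $\theta$ are bounded independently of $\ell$. The map $(x,y,\theta)\mapsto(\lambda x,\lambda^2y,\lambda\theta)$ multiplies $R$ by $\lambda^2$, and for a small constant $\lambda$ it brings all three norms below 1. □

### 4.3 The Case of Separated Balls

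Let $m=d-1$. We first replace each triple by a small piece of a paraboloid. A *site* is a point $p\in\mathbb R^d$ together with a unit vector $\nu$.

**Lemma 8.** *For $0<h\le\min\{g,1\}$, there are $\Omega(\min\{g,1\}^{-1+\eta}h^{-m/2})$ sites such that, for any two distinct sites $(p,\nu)$ and $(p',\nu')$, the number $t=\nu\cdot(p'-p)$ satisfies*
$$\|p'-p\|^2\le|t|,\qquad\|\nu'-\nu\|^2=O(|t|),\qquad t\le-h\ \text{ or }\ t\ge g.$$

*Proof.* Let $\delta\in(0,1]$ and $\sigma>0$, and take the triples of Lemma 7 as parents. A parent $(x,y,\theta)$ has the $\Omega((\delta/\sigma)^{m/2})$ children
$$(x+\xi,\ y+\theta\cdot\xi-\|\xi\|^2,\ \theta-2\xi),\qquad\xi\in\sqrt\sigma\,\mathbb Z^m,\quad\|\xi\|\le c\sqrt\delta/12.$$
For a child $\xi$ of $T$ and a child $\xi'$ of $T'$, direct expansion shows that their value of $R$ is
$$R(T,T')+(\theta'-\theta)\cdot\xi'+2\xi\cdot(x'-x)-\|\xi'-\xi\|^2.$$
For distinct siblings this is $-\|\xi'-\xi\|^2\le-\sigma$. For different parents, the last three terms together have absolute value at most half the right side of (2). The children then have $|R|\ge\frac c2(\delta+\|x'-x\|^2+\|\theta'-\theta\|^2)$.

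In both cases, the differences between the two children satisfy $\|\Delta x\|^2+\|\Delta\theta\|^2=O(|R|)$. Since $\Delta y=R+\theta\cdot\Delta x$ and $R=O(1)$, also $(\Delta y)^2=O(|R|)$.

Turn each child $(x,y,\theta)$ into the site $p=\lambda(x,y)$, $\nu=(-\theta,1)/\|(-\theta,1)\|$. Then $t$ has the sign of $R$, and $|t|\ge\lambda|R|/2$. As $\|p'-p\|^2=O(\lambda^2|R|)$, a small constant $\lambda$ gives the first property. The second holds because $\nu$ is a Lipschitz function of $\theta$. The third, and the count, follow by taking $\sigma=2h/\lambda$ and $\delta=4g/(c\lambda)$. If this $\delta$ exceeds 1, then $g=\Omega(1)$, and we use $\delta=1$ with a single parent instead. □

**Theorem 9.** *Fix $d\ge2$ and $\eta\in(0,1)$. For all $\alpha\ge0$ and $z\ge0$, a randomized streaming algorithm that estimates the radius within $1+\varepsilon$ on $\alpha$-separated inputs needs*
$$\Omega\left(\varepsilon^{-(d-1)/2}\cdot\min\Big\{\frac{(z+1)^{2/(d+1)}}{\bar\alpha},\ \frac1\varepsilon\Big\}^{1-\eta}\right)$$
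*bits. An algorithm that lists the outliers needs $\Omega((z+1)\,\bar\alpha^{-1+\eta}\varepsilon^{-(d-1)/2})$ bits.*

*Proof.* We place a second, tiny configuration from Lemma 7 at each site. Let $c$ be the constant of that lemma, and let $\kappa>0$ be a sufficiently small constant. Until the final count, no $O(\cdot)$ constant depends on $\kappa$. Set
$$\tau=\max\Big\{(z+1)^{-2/(d+1)},\frac{6\mu}{c\kappa^2}\Big\},\qquad\omega^2=\frac{6\mu}{c\tau},\qquad h=\frac{\omega^2}{\kappa^2},\qquad g=\max\{32\alpha,h\}.$$
For small $\varepsilon$ we have $\tau\le1$ and $h\le1$. Take the sites of Lemma 8. Let $X$ be the set given by Lemma 7 for $\delta=\tau$, cut down to $z+1$ triples if it is larger. As $z+1\ge\tau^{-(d+1)/2}$, we still have $|X|=\Omega(\tau^{-(d+1)/2+\eta})$.

*The test family.* There is one index for each site $(p,\nu)$ and each $T=(x,y,\theta)\in X$. Put $o=p-\nu$, and identify $\mathbb R^m$ isometrically with $\nu^\perp$. For $b\in\{0,1\}$, define
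$$q(T,b)=o+\omega x+s\nu,\qquad\text{where }s>0\text{ and }\|q(T,b)-o\|^2=1+\omega^2y+3\mu(2b-1).$$
The pair of this index consists of the balls
$$B_1=B(o+\omega\theta/2,\ \rho),\qquad B_2=B(p+(1+g/8)\nu,\ \rho),$$
where $\rho^2=1+\omega^2(y-\theta\cdot x+\|\theta\|^2/4)$. Both $s$ and $\rho$ are $1+O(\omega^2)$, and the centers are at least $2+g/8$ apart. Recall that the *power* of a point with respect to a ball is its squared distance from the center minus the squared radius.

*Points of the same site.* The power of $q(T',b)$ with respect to $B_1$ is exactly
$$\omega^2R(T,T')+3\mu(2b-1).$$
For $T'=T$ this is $\pm3\mu$. So $q(T,0)\in B_1$, and the distance from $q(T,1)$ to $B_1$ is between $\mu$ and $3\mu$. For $T'\ne T$ we have $\omega^2|R(T,T')|\ge6\mu$. Hence the two points of $T'$ are both interior to $B_1$, or both at distance at least $\mu$ from it. There are at most $z$ such $T'$. Measuring along $\nu$, every point of this site is at distance at least $g/8-O(\omega^2)\ge3\mu$ from $B_2$.

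*Points of other sites.* Let $q$ belong to another site $(p',\nu')$, and let $t=\nu\cdot(p'-p)$. We have $\|q-p'\|=O(\omega)$ and $\nu'\cdot(q-p')=O(\omega^2)$. Also $\omega\le\kappa\sqrt{|t|}$, since $|t|\ge h$. Lemma 8 now gives
$$\|q-p\|^2\le|t|+O(\kappa|t|),\qquad\nu\cdot(q-p)=t+O(\kappa|t|).$$
If $t<0$, the power of $q$ with respect to $B_1$ is
$$\|q-p\|^2+2\nu\cdot(q-p)-\omega\theta\cdot(q-p)+O(\omega^2)\le-|t|+O(\kappa|t|)<0.$$
If $t>0$, then $g\le t\le1$, because $t^2\le\|p'-p\|^2\le t$. The power of $q$ with respect to $B_2$ is then at most
$$\|q-p\|^2-2\nu\cdot(q-p)+g/4+g^2/64+O(\omega^2)\le-t/2+O(\kappa t)<0.$$
So $q$ is interior to the pair. This proves (T1) and (T2).

*Separation.* Note that $\varepsilon\le\omega^2=\kappa^2h$. By Lemma 6, every optimal pair of the resulting inputs has radius at most $1+O(\kappa^2h)$, and its centers are at least $2+g/8-O(\kappa^2g)$ apart. On the other hand,
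$$(2+\alpha)(1+O(\kappa^2h))\le2+2\alpha+O(\kappa^2g)\le2+g/16+O(\kappa^2g).$$
For small $\kappa$, the gap of every optimal pair is therefore strictly greater than $\alpha r^*$.

*Size.* Since $h\tau=\Theta(\varepsilon)$, the family has size
$$\Omega\big(\min\{g,1\}^{-1+\eta}\,h^{-m/2}\,\tau^{-m/2-1+\eta}\big)=\Omega\big(\varepsilon^{-m/2}(\tau\min\{g,1\})^{-1+\eta}\big).$$
Moreover, $\tau\min\{g,1\}=O(\bar\alpha(z+1)^{-2/(d+1)}+\varepsilon)$. Lemma 6 gives the first bound. The family constructed for $z=0$ is exposed, and is a test family for every $z$. Applying Lemma 6 to it gives the second bound. □

### 4.4 The Case of Overlapping Balls

Overlapping balls can make two selections at once. They can single out a small cap of a sphere, and also a thin strip inside that cap.

**Theorem 10.** *Fix $d\ge3$ and $\eta\in(0,1)$. For every $z\ge0$, a randomized streaming algorithm that estimates the radius within $1+\varepsilon$ on arbitrary inputs needs $\Omega(\varepsilon^{-(3d-2)/4+\eta})$ bits. An algorithm that lists the outliers needs $\Omega((z+1)\varepsilon^{-(3d-2)/4+\eta})$ bits.*

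*Proof.* Let $\omega\in(0,1]$, and apply Lemma 7 with $m=d-2$ and $\delta=\omega$. For each triple $(x,y,\theta)$ and each $\xi_0\in4\omega\mathbb Z^{d-1}\cap[0,1]^{d-1}$, put
$$\xi=\xi_0+\omega(x,y),\qquad k=(-\theta,1),\qquad p=\frac{(\xi,1)}{\|(\xi,1)\|},\qquad\nu=\frac{(k,-k\cdot\xi)}{\|(k,-k\cdot\xi)\|}.$$
This gives $\Omega(\omega^{-(d-1)-d/2+\eta})$ sites. In each of them, $p$ and $\nu$ are orthogonal unit vectors.

Consider two distinct sites. If their grid points differ, then $\|\xi'-\xi\|\ge\omega$. The map $\xi\mapsto p$ is bi-Lipschitz on bounded sets, so $\|p'-p\|=\Omega(\omega)$. If their grid points agree, then $k\cdot(\xi'-\xi)=\omega R(T,T')$, so $|\nu\cdot p'|=\Omega(\omega^2)$. A suitable $\omega=\Theta(\sqrt\varepsilon)$ therefore ensures, in both cases,
$$\|p'-p\|^2+4|\nu\cdot p'|\ge6\mu.\tag{5}$$

Assign to each site the pair with centers $-p\pm2\nu$ and radius $\sqrt8-\mu$. For a unit vector $q$, the squared distance to the nearer center is
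$$8-\|q-p\|^2-4|\nu\cdot q|.$$
Thus $p$ is at distance exactly $\mu$ from its pair. By (5), every other $p'$ is in the interior of the pair, since $8-6\mu<(\sqrt8-\mu)^2$. The origin is in the interior too.

Taking $p_i^1=p$ and $p_i^0=0$ gives an exposed test family of size $\Omega(\varepsilon^{-(3d-2)/4+\eta})$. Lemma 6 completes the proof. □

The distance comparisons in these reductions have slack $\Omega(\varepsilon)$. For bounded $\alpha$, the hard inputs can therefore be rounded to $O(\log((z+2)/\varepsilon))$ bits per coordinate. On such inputs, words and bits differ only by a logarithmic factor. Combining Theorems 3, 4, 9 and 10, we arrive at our main result.

**Theorem 11.** *Fix $d\ge2$ and $z\ge0$, and let coordinates have $O(\log(1/\varepsilon))$ bits. The space needed for a streaming $(1+\varepsilon)$-approximation to 2-center with $z$ outliers, whether deterministic or randomized, is:*

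*(a) $\bar\alpha^{-1}\varepsilon^{-(d-1)/2\pm o(1)}$ on $\alpha$-separated inputs, for $0\le\alpha=O(1)$;*

*(b) $\varepsilon^{-(d+1)/2\pm o(1)}$ on arbitrary inputs, for $d=2,3$;*

*(c) between $\varepsilon^{-(3d-2)/4+o(1)}$ and $\varepsilon^{-(d-1)-o(1)}$ on arbitrary inputs, for $d\ge4$.*

## 5 Conclusions

For a fixed number of outliers, we determined the exponent of $1/\varepsilon$ in the space needed for a streaming $(1+\varepsilon)$-approximation to 2-center in two and three dimensions, and on separated inputs in every fixed dimension. At this accuracy, the distinction between far and close balls made in [11] is inherent in the problem.

Two gaps remain. For arbitrary inputs with $d\ge4$, the exponent lies between $(3d-2)/4$ and $d-1$. For algorithms that need not list the outliers, we do not know the right dependence on $z$. On well-separated inputs, our lower bound grows roughly as $z^{2/(d+1)}$ and our upper bound grows as $z$, while the $O(\varepsilon^{-d}+z)$ bound of [7] is better than ours for large $z$.
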